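\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}\newcommand{\bbC}{\mathbb C}\newcommand{\bbD}{\mathbb D}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\newcommand{\dist}{\operatorname{dist}}\newcommand{\id}{\operatorname{id}}

\title{The Sample Complexity of Learning the Green's Function of an Unknown Convex Domain from Interior Data}
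\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Removing the fundamental solution from a Green's function leaves a smooth corrector that encodes the domain. This work gives nearly matching bounds on the number of source-solution pairs needed to learn it. We consider the Dirichlet Laplacian on an unknown smooth convex domain in $\bbR^d$ that is $C^k$-close to the unit ball. Sources, measurements and predictions are confined to a fixed interior ball. Let $e^{-L}$ be the target accuracy and $e^{-M}$ the noise level, with $L$ large and $M\ge2L$. For $d\ge3$, we show that $C(1+L/\log(M/L))^{d-1}$ pairs suffice, and that every adaptive randomized method needs $c\,(L/(\log(M/L)\log\log M))^{d-1}$ pairs in the worst case. When the noise is a fixed power of the accuracy, the answer is therefore $L^{d-1+o(1)}$, although a single noiseless pair determines the domain. In the plane, one pair suffices once that power is large enough. The lower bound follows from a realization theorem: for $d\ge3$, the correctors of convex domains fill, up to an error far below its radius, a ball of symmetric matrices of nearly the largest possible size.
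\end{abstract}

\section{Introduction}
\label{SEC:Intro}

Let $W=B_{1/2}\subset\bbR^d$ be the ball of radius $1/2$ about the origin, and let $\Omega$ be a bounded domain containing $\overline W$. For a source $f\in L^2(W)$, extended by zero, let $u$ solve
\begin{equation}\label{EQ:Poisson}
-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
and set $T_\Omega f:=u|_W$. The Green's function of~\eqref{EQ:Poisson} is $\Phi-H_\Omega$, with $\Phi$ the fundamental solution and $H_\Omega$ a symmetric corrector that is harmonic in each variable. Accordingly,
\begin{equation}\label{EQ:Split}
T_\Omega=T_\Phi-T_{H_\Omega}.
\end{equation}

Chen, Du, Ren and Zhou~\cite{CDRZ} proposed to learn only the second term of such a splitting, and proved improved approximation rates for it. Their bounds do not involve the number of samples, and they name a sample-complexity theory as the first open direction. For that question to have content, something must be hidden from the learner. Since $\Phi$ is known and $H_\Omega$ depends only on $\Omega$, we hide the domain. We ask how many pairs $(f,T_\Omega f)$, observed with error $\delta$, are needed to learn $T_\Omega$ to accuracy $\eps$.

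Two simple counts suggest opposite answers. To accuracy $\eps$, the corrector is a symmetric matrix of size about $\log^{d-1}(1/\eps)$ in the basis of harmonic polynomials, and an unstructured matrix costs one sample per column. On the other hand, $\partial\Omega$ is described by one function of $d-1$ variables, and so is each measured response. In the plane the second count is correct: one column of the Green's function gives the Riemann map, which gives all the other columns. Bell~\cite{Bell} obtained related finite descriptions of kernel functions for multiply connected planar domains.

Earlier sample-complexity results belong to two lines of work. The first treats unknown coefficients on a known, fully observed domain. After the algebraic bound of~\cite{BT}, polylogarithmic upper bounds were proved in~\cite{SO,BHT}, with $O(\log^{d+1}(1/\eps))$ pairs in~\cite{SO}; noisy data are studied in~\cite{CS}. The second line comes from inverse problems. One measurement determines an unknown boundary with logarithmic stability~\cite{ABRV}, and logarithmic stability cannot be improved even with all measurements~\cite{Mandache,DR}. For several inverse problems with a finite-dimensional prior, one random experiment gives Lipschitz stability on compact sets~\cite{ASS}. Neither line answers our question. In particular, the instability results concern the recovery of $\Omega$, while we only ask to predict further measurements.

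The main result of this work is Theorem~\ref{THM:Main}. Let $d\ge3$, and let $\Omega$ range over the smooth convex domains in a small $C^k$-neighborhood of the unit ball. Write $L=\log(1/\eps)$ and $M=\log(1/\delta)$. For small $\eps$ and $\delta\le\eps^2$, the worst-case number of pairs satisfies
\begin{equation}\label{EQ:Main}
c\Bigl(\frac{L}{\log(M/L)\,\log\log M}\Bigr)^{d-1}\le N(\eps,\delta)\le C\Bigl(1+\frac{L}{\log(M/L)}\Bigr)^{d-1}.
\end{equation}
Thus, when $\delta$ is a power of $\eps$, it is nearly optimal to subtract $\Phi$ and fit the corrector column by column. Knowing that the corrector comes from a smooth convex domain saves at most a factor $C(\log\log\log(1/\eps))^{d-1}$. More precise data help only through $\log\log(1/\delta)$.

The lower bound rests on Theorem~\ref{THM:Realization}, which realizes arbitrary small symmetric matrices by convex domains. Its proof has two new ingredients. First, we place small bumps on the boundary so that the products of normal derivatives of solutions become quantitatively independent. This is proved by continuing those products to the intersection of two complex null cones, which exists only when $d\ge3$. Second, we nest such structures at increasing scales, each canceling the error left by the previous one.

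Several ideas are borrowed. Nonlocal forms were realized by local three-dimensional media of unbounded contrast in~\cite{CES}. Canceling finitely many scattering coefficients is the principle of enhanced cloaking~\cite{AKLL}, and is done by a fixed-point argument in~\cite{BCN}. The Gaussian argument for matrix-vector queries is standard~\cite{SER}. The upper bound combines local approximation spaces~\cite{BL}, their sharp widths~\cite{HMP}, and randomized range finding~\cite{HMT}.

Section~\ref{SEC:Prelim} collects the analytic tools, and Section~\ref{SEC:Learning} states the results and reduces the lower bound to the realization theorem. The two ingredients of that theorem occupy Sections~\ref{SEC:Products} and~\ref{SEC:Realization}. Section~\ref{SEC:Upper} proves the upper bound and treats the plane. Section~\ref{SEC:Concl} lists what remains open.

\section{Preliminaries on propagation of smallness}
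\label{SEC:Prelim}

We use three classical forms of propagation of smallness.

\begin{lemma}\label{LEM:Smallness}
Let $0<\gamma\le1$. In (i) and (ii), $\cU$ is open and connected, $K\subset\cU$ is compact, and the constants depend only on the fixed sets.

(i) Let $f$ be holomorphic with $|f|\le1$ on $\cU\subset\bbC^N$. If $|f|\le\gamma$ on a real or complex ball of radius $t\le1/2$ contained in $K$, then $|f|\le\gamma^{c/\log(1/t)}$ on $K$.

(ii) Let $v$ be harmonic with $|v|\le1$ on $\cU\subset\bbR^d$. Suppose that $\|v\|_{L^2}\le\gamma$ on a fixed ball in $\cU$, or that $v=0$ and $|\partial_dv|\le\gamma$ on a fixed disc in $\cU\cap\{x_d=0\}$. Then $\|v\|_{C^1(K)}\le C\gamma^c$.

(iii) Let $O$ be a smooth convex domain and $x\in\overline O$. If $v$ is harmonic in $O\cap B(x,t_0)$ and vanishes on $\partial O\cap B(x,t_0)$, then $\log\|v\|_{L^2(O\cap B(x,t))}$ is a convex function of $\log t$ for $t<t_0$.
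\end{lemma}

Part (i) follows from the two-constants theorem, Hadamard's three-circle theorem and a chain of balls. It applies equally to analytic continuation along a fixed path. Part (ii) is interior stability for the Cauchy problem~\cite{ARRV}. Part (iii) expresses the monotonicity of the frequency function, which holds because $O$ is star-shaped about $x$; see~\cite{AEK}.

Let $\bbD$ be the closed unit polydisc of $\bbC^{d-1}$. We need interpolation at clustered nodes.

\begin{lemma}\label{LEM:Interp}
Let $0<\rho,\varsigma\le1$ and $(n-1)\varsigma\le\rho/(2q)$. Let $\mathcal N\subset[-1,1]^{d-1}$ be a product of translates of $\{i\rho/q+j\varsigma:0\le i<q,\ 0\le j<n\}$. If $f$ is holomorphic and $|f|\le1$ on $10\bbD$, then
\[
\sup_{\bbD}|f|\le\bigl((C/\rho)^{qn}\varsigma^{1-n}\bigr)^{d-1}\max_{\mathcal N}|f|+C2^{-qn}.
\]
\end{lemma}
\begin{proof}
In one variable, the product of the distances from a node in group $i$ to the other nodes is at least $\varsigma^{n-1}\prod_{i'\ne i}(|i-i'|\rho/2q)^n\ge\varsigma^{n-1}(c\rho)^{qn}$. This bounds the Lagrange polynomials. Hermite's contour formula bounds the interpolation error on the unit disc by $\frac{10}9(2/9)^{qn}$. Telescoping over the variables gives the claim.
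\end{proof}

The upper bound uses the following width estimate.

\begin{theorem}[{\cite[Theorem 1]{HMP}}]\label{THM:Widths}
Let $A$ be symmetric and measurable, with $\alpha I\le A\le\beta I$ on $(-3r,3r)^d$. Consider the restriction to $(-r,r)^d$ of solutions of $\nabla\cdot(A\nabla v)=0$, modulo constants and with the energy norms. Its singular values satisfy $\sigma_n\le\exp(-c\sqrt{\alpha/\beta}\,n^{1/(d-1)})$ for $n\ge2(3^d-1)$.
\end{theorem}

\section{Learning the corrector of an unknown domain}
\label{SEC:Learning}

\subsection{The setup}

Fix an integer $k\ge2$ and $0<\eta\le\eta_0(d)$, and let
\[
\cD:=\bigl\{F(B_1):\ F\in C^\infty(\overline{B_1};\bbR^d),\ \|F-\id\|_{C^k}<\eta\bigr\}.
\]
We take $\eta_0$ so small that each $\Omega\in\cD$ is smooth and convex, has principal curvatures in $[1/2,2]$, and satisfies $B_{3/4}\subset\Omega\subset B_{3/2}$. From now on, $c$ and $C$ are positive constants depending only on $d$, $k$ and $\eta$.

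A \emph{learner} chooses sources $f_1,\dots,f_N$ in the unit ball of $L^2(W)$. It may use randomness, and each choice may depend on the earlier responses. For each $f_j$ it receives a function within $\delta$ of $T_\Omega f_j$ in $L^2(W)$. It then returns an operator $\wh T$ on $L^2(W)$. We let $N(\eps,\delta)$ be the least $N$ for which some learner achieves $\|\wh T-T_\Omega\|\le\eps$ in operator norm with probability at least $2/3$, for every $\Omega\in\cD$ and every admissible choice of the errors. Computational cost is not counted.

\subsection{The main bounds}

\begin{theorem}\label{THM:Main}
Let $d\ge3$. There is $\eps_0=\eps_0(d,k,\eta)>0$ such that~\eqref{EQ:Main} holds for $0<\eps\le\eps_0$ and $0<\delta\le\eps^2$, with $L=\log(1/\eps)$ and $M=\log(1/\delta)$. The upper bound is attained with nonadaptive sources.
\end{theorem}

Table~\ref{TAB:Rates} shows the resulting rates.

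\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
\textbf{Noise level}&\textbf{Lower bound}&\textbf{Upper bound}\\
\hline
$\delta=\eps^a$, $a\ge2$&$(L/\log\log L)^{d-1}$&$L^{d-1}$\\
$M=L^a$, $a>1$&$(L/(\log L\,\log\log L))^{d-1}$&$(L/\log L)^{d-1}$\\
$M=\exp(L^a)$, $0<a<1$&$(L^{1-a}/\log L)^{d-1}$&$L^{(1-a)(d-1)}$\\
$M=\eps^{-a}$, $a>0$&$1$&$1$\\
\hline
\end{tabular}
\caption{Orders of $N(\eps,\delta)$ for $d\ge3$. The constants may depend on $a$.}
\label{TAB:Rates}
\end{table}

The lower bound is a consequence of the next theorem. An operator on a subspace of $L^2(W)$ is extended by zero on the orthogonal complement.

\begin{theorem}[Realization]\label{THM:Realization}
Let $d\ge3$. Let $L\ge C$ and $M\ge2L$, and assume that $\lambda:=\log(M/L)\log\log M\le cL$. Then there are $\Omega_*\in\cD$ and a subspace $\cE\subset L^2(W)$ with $\dim\cE\ge c(L/\lambda)^{d-1}$ that have the following property. For every self-adjoint operator $Y$ on $\cE$ with $\|Y\|\le e^{-L}$, there is $\Omega\in\cD$ such that
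\[
\|T_\Omega-T_{\Omega_*}-Y\|\le e^{-M}.
\]
\end{theorem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{THM:Main}]
If $\lambda\ge cL$, it suffices to note that $N\ge1$, since $\cD$ contains balls of different radii. Otherwise, apply Theorem~\ref{THM:Realization} with $L/2$ in place of $L$. After passing to a subspace, we may assume $D:=\dim\cE\le L^{d-1}$.

If $\|Y\|\le\eps^{1/2}$, the responses $(T_{\Omega_*}+Y)f_j$ are admissible for some $\Omega\in\cD$. Given these responses, a successful learner returns $\wh T$ within $2\eps$ of $T_{\Omega_*}+Y$ with probability at least $2/3$. Take $Y=tY_0$, where $t=\eps^{1/2}/(10D)$ and $Y_0$ is standard Gaussian for the Frobenius inner product on self-adjoint operators on $\cE$. Then $\|Y\|\le\eps^{1/2}$ with probability at least $0.99$, so the learner comes within $2\eps$ with probability at least $1/2$.

Suppose that $N<D$, and condition on the random seed and all responses. Each response is a linear function of $Y$ selected from earlier responses. Hence the conditional law of $Y$ is the Gaussian law on the affine space of operators that fit the data. Choose a unit vector $v\in\cE$ orthogonal to all $f_j$. The direction $v\otimes v$ is parallel to that affine space, so $\langle Yv,v\rangle$ is conditionally Gaussian with variance $t^2$. It can be predicted to within $2\eps$ with probability at most $2\eps/t$. This is less than $1/2$ for small $\eps$, and therefore $N\ge D$.
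\end{proof}

\begin{remark}
The lower bound also holds for independent Gaussian white noise of intensity $\delta$. Indeed, with $2M$ in place of $M$, the laws of the true and ideal transcripts have relative entropy at most $N\delta^2/2$. It also holds if $\partial\Omega$ is required to be analytic, without a uniform radius of analyticity, since $F$ can be approximated by polynomials.
\end{remark}

\section{Independence of products of normal derivatives}
\label{SEC:Products}

In this section and the next, $d\ge3$. We work in the half-space $\bbR^d_+$, identify its boundary with $\bbR^{d-1}$, and write $B_r^+=B_r\cap\bbR^d_+$ and $v':=\partial_dv(\cdot,0)$.

\subsection{Scatterers and their responses}

Let $\cH_r$ consist of the functions in $H^1(B_r^+)$ that vanish on $\{x_d=0\}$, with norm $\|u\|_r=\|\nabla u\|_{L^2(B_r^+)}$. Then $\cH_r=\cK_r\oplus H_0^1(B_r^+)$, where $\cK_r$ is the subspace of harmonic functions. Let $\cP_m$ be the space of harmonic polynomials of degree at most $m$ that are odd in $x_d$. Homogeneous harmonic polynomials of different degrees are orthogonal in every $\cH_r$. Hence, for $r\le R$ and $p\in\cK_R$,
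\begin{equation}\label{EQ:Decay}
\|p\|_r\le(r/R)\|p\|_R,\qquad\text{and}\qquad\|p\|_r\le(r/R)^m\|p\|_R\quad\text{if }p\perp\cP_m.
\end{equation}

A \emph{scatterer of radius $r$} is a symmetric bilinear form $Z$ on $\cH_r$ with norm $\|Z\|_r\le1/2$. It \emph{lives in} a set if it depends only on the restrictions of its arguments to that set. For $R\ge r$ and $p\in\cK_R$, the \emph{field} $u_p$ is the minimizer of $\|u\|_R^2+Z(u,u)$ over $p+H_0^1(B_R^+)$. We write the minimum as $\|p\|_R^2+\cR_RZ(p,p)$ and call the symmetric form $\cR_RZ$ the \emph{response}. It is extended to $\cH_R$ by orthogonal projection onto $\cK_R$.

\begin{lemma}\label{LEM:Response}
Let $Z$ and $\wt Z$ be scatterers of radius $r\le R$, with fields $u_p$ and $\wt u_p$.

(i) We have $\|u_p-p\|_R\le2\|Z\|_r\|p\|_r$ and $|\cR_RZ(p,q)|\le2\|Z\|_r\|p\|_r\|q\|_r$.

(ii) We have $\|u_p-\wt u_p\|_R\le4\|Z-\wt Z\|_r\|p\|_r$ and $(\cR_RZ-\cR_R\wt Z)(p,q)=(Z-\wt Z)(u_p,\wt u_q)$.

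(iii) If $Q$ lives in $B_R^+\setminus B_r^+$, and $Z$ and $Q$ have norm at most $1/8$, then $\cR_R(Z+Q)=\cR_R(\cR_rZ+Q)$.
\end{lemma}
\begin{proof}
The fields satisfy $\langle u_p,\phi\rangle_R+Z(u_p,\phi)=0$ for $\phi\in H_0^1(B_R^+)$. Testing with $u_p-p$ and $u_p-\wt u_p$ gives the norm bounds. Testing with $u_q-q$ gives $\cR_RZ(p,q)=Z(u_p,q)$, and testing the two equations with $u_q-\wt u_q$ and $u_p-\wt u_p$ gives the identity in (ii). For (iii), minimize first over $B_r^+$ with the trace on its boundary fixed.
\end{proof}

Boundary perturbations are scatterers. Let $V$ be a smooth, compactly supported vector field with small $C^1$ norm, and put $J=I+DV$. The Dirichlet form of $(\id+V)(\bbR^d_+)$ pulls back to that of $\bbR^d_+$ plus
\[
Q[V](u,v):=\int_{\bbR^d_+}\cA_V\nabla u\cdot\nabla v,\qquad\cA_V:=(\det J)J^{-1}J^{-\top}-I.
\]
The map $V\mapsto Q[V]$ is additive over disjoint supports. The part of $\cA_V$ linear in $V$ is $(\nabla\cdot V)I-DV-DV^\top$. Suppose that, near the support of $V$, the functions $u$ and $v$ are harmonic and vanish on the boundary. Integration by parts then gives Hadamard's formula
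\begin{equation}\label{EQ:Hadamard}
Q[V](u,v)=\int_{\bbR^{d-1}}V_d\,u'v'+O\Bigl(\int_{\bbR^d_+}|DV|^2|\nabla u||\nabla v|\Bigr).
\end{equation}

For the rest of this section, $m$ is large, $R\ge8$ is arbitrary, and
\[
\Lambda=\Lambda(m):=m\log\log m.
\]
We fix a basis $(p_\alpha)$ of $\cP_m$ that is orthonormal in $\cH_4$. It has at most $m^C$ elements. The \emph{fields of a scatterer} are those with data $p_\alpha$ at radius $R$. Our goal is the following.

\begin{proposition}\label{PROP:Independence}
There are a smooth vector field $V^0$, supported in $\{3/2<|x|<3\}$ with $\|V^0\|_{C^k}\le e^{-\Lambda}$, and a set $\Sigma\subset\bbR^{d-1}$ of points within $1/4$ of $2e_1$, with the following properties. The set $\Sigma$ has distance at least $m^{-C}$ from the vertical projection of $\operatorname{supp}V^0$. For every scatterer $Z$ of radius $1$ with $\|Z\|_1\le1/8$, the fields $u_\alpha$ of $Z+Q[V^0]$ satisfy
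\begin{equation}\label{EQ:Independence}
\sup_{y\in\Sigma}\Bigl|\sum_{\alpha,\beta}S_{\alpha\beta}\,u_\alpha'(y)u_\beta'(y)\Bigr|\ge e^{-C\Lambda}
\end{equation}
for every real symmetric matrix $S$ of Frobenius norm one.
\end{proposition}

The kernel $\sum S_{\alpha\beta}u'_\alpha(y)u'_\beta(z)$ is easily bounded below somewhere. The difficulty is that, for a flat boundary, it can vanish to order comparable to $m$ on the diagonal $y=z$. We use bumps to carry its off-diagonal values toward the diagonal.

\subsection{Transfer toward the diagonal}

Fix $\varphi\in C_c^\infty(B_1)$ with $\int\varphi(y,0)\,dy=1$. The \emph{bump of radius $\varrho$ at} $y\in\bbR^{d-1}$ is the vector field
\[
V_y(x):=\varrho^{d+k+1}\varphi((x-y)/\varrho)\,e_d.
\]
A \emph{cluster of scale $\rho$} consists of two centers in $\bbR^{d-1}$, at a distance between $\rho$ and $C\rho$, and two \emph{clouds}. Each cloud is a product grid with spacing $m^{-2}$ and at most $2n$ points per axis, and lies within $o(\rho)$ of its center as $m\to\infty$.

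Let $Z$ be a scatterer of radius $4$ with norm at most $1/4$ and fields $v_\alpha$. Consider at most $m^C$ clusters of scale $\rho$ in $B_3$, where $m^{-4}\le\rho\le(\log m)^{-2}$ and $n\le2m/\log^2m$. We assume that they are \emph{isolated}: the half-ball of radius $\rho\log m$ about each cluster meets no other cluster, and $Z$ lives outside it. Add a bump at every cloud point, and let $u_\alpha$ be the new fields. For $S$ as in Proposition~\ref{PROP:Independence}, set
\[
\psi(y,z):=\sum S_{\alpha\beta}v'_\alpha(y)v'_\beta(z),\qquad\Psi(y,z):=\sum S_{\alpha\beta}u'_\alpha(y)u'_\beta(z).
\]

\begin{lemma}\label{LEM:Transfer}
Fix $C_0\ge1$ and a small $c_0>0$, and let the bumps have radius $\varrho=e^{-(C_0+1)\Lambda}$. For one cluster, let $\mu$ be the maximum of $|\psi(y,z)|$ over $y$ in its first cloud and $z$ in its second. If $\mu\ge e^{-C_0\Lambda}$, then
\[
|\Psi(x,x+s)|\ge e^{-C\Lambda}
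\]
for some real $x$ within $c_0\rho$ of the midpoint of the centers and some $s\in\bbC^{d-1}$ with $|s|\le m^{-4}\rho$. If both clouds are single points, one can take $s=0$. Here $C$ also depends on $C_0$ and $c_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the field emitted by a bump.} Let $b_{\alpha,y}$ be the finite-energy function on $\bbR^d_+$ with zero trace such that $\int\nabla b_{\alpha,y}\cdot\nabla\phi=-Q[V_y](u_\alpha,\phi)$ for all test functions $\phi$. At a boundary point $x$ away from the bump, its normal derivative is
\begin{equation}\label{EQ:Emitted}
g_{\alpha,y}(x)=-\int\cA_{V_y}\nabla u_\alpha(\xi)\cdot\nabla_\xi P(\xi,x)\,d\xi,\qquad P(\xi,x)=c_d\,\xi_d\,|\xi-x|^{-d}.
\end{equation}
On the bump, $\nabla v_\alpha=v'_\alpha(y)e_d+O(m^C\varrho)$. By Lemma~\ref{LEM:Response}(ii), the $L^1$ norm of $\nabla(u_\alpha-v_\alpha)$ there is at most $C\varrho^{d/2}\varrho^{d+k}$. Also $\nabla_\xi P=c_d|x-y|^{-d}(e_d+O(m^C\varrho))$ when $|x-y|\ge m^{-C}$. Formula~\eqref{EQ:Hadamard} with $u=v=x_d$ therefore gives
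\begin{equation}\label{EQ:Dipole}
g_{\alpha,y}(x)=-c_d\,\tau\,|x-y|^{-d}\bigl(v'_\alpha(y)+O(m^C\varrho)\bigr),\qquad\tau:=\varrho^{2d+k}.
\end{equation}

\emph{Step 2: complex coordinates.} Let $\rho_0$ be the distance between the two centers. Use a similarity of $\bbR^{d-1}$ to move them to $0$ and $e_1$. Since $d-1\ge2$, we can write $x=(w,\wt w,x^\perp)$ with $w=x_1+ix_2$ and $\wt w=x_1-ix_2$. The squared distances to the centers become
\[
w\wt w+x^\perp\cdot x^\perp\qquad\text{and}\qquad(w-1)(\wt w-1)+x^\perp\cdot x^\perp.
\]
We now regard all these variables as independent complex numbers. Put $b=1/100$. The transverse variables, absent when $d=3$, stay in $|x^\perp|\le b/2$; we shrink this ball when needed and omit them from the notation.

Let $g^1_\alpha$ and $g^2_\alpha$ be the sums of the $g_{\alpha,y}$ over the first and second cloud. On $\{|w|,|\wt w|\ge b\}$, the squared distance in~\eqref{EQ:Emitted} for the first cloud is $w\wt w(1+\zeta)$ with $|\zeta|\le1/3$. Thus $g^1_\alpha$ continues to this set as $(w\wt w)^{-d/2}$ times a bounded, single-valued holomorphic function, and~\eqref{EQ:Dipole} remains valid. The same holds for $g^2_\alpha$, with $w-1$ and $\wt w-1$ in place of $w$ and $\wt w$.

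Subtracting the functions $b_{\alpha,y}$ of this cluster from $u_\alpha$ leaves a function that is harmonic in the isolating half-ball. Hence $u'_\alpha=g^0_\alpha+g^1_\alpha+g^2_\alpha$, where $g^0_\alpha$ is holomorphic and bounded by $m^C$ on $\{|x|\le10\}$. Expanding the product gives
\begin{equation}\label{EQ:Cross}
\Psi=\Psi_1+\Psi_2+\Gamma(x,z)+\Gamma(z,x),\qquad\Gamma(x,z):=\sum S_{\alpha\beta}\,g^1_\alpha(x)g^2_\beta(z),
\end{equation}
where $\Psi_1$ has no factor $g^2$ and $\Psi_2$ has no factor $g^1$. A hat will denote division by $c_d^2\tau^2\rho_0^{-2d}\mu$. By~\eqref{EQ:Dipole}, in the new coordinates,
\begin{equation}\label{EQ:Gamma}
\wh\Gamma(x,z)=\sum_{y_1,y_2}a_{y_1y_2}|x-y_1|^{-d}|z-y_2|^{-d}+O(m^Ce^{-\Lambda}),\qquad\max|a_{y_1y_2}|=1,
\end{equation}
where $y_1$ and $y_2$ run over the two clouds. In particular, $|\wh\Gamma|\le m^C$. The terms $\wh\Psi_1$ and $\wh\Psi_2$ may be exponentially larger.

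\emph{Step 3: $|\wh\Gamma|\ge m^{-Cn}$ somewhere near the pair of midpoints.} Take real coefficients $a_y$ on one cloud with $\max|a_y|=1$. The function $U(x)=\sum a_yx_d|x-y|^{-d}$ is harmonic in $\bbR^d$ off the cloud. For an odd harmonic polynomial $p$, Green's formula on the sphere of radius $1/4$ about the center gives
\[
\Bigl|\int(U\partial_\nu p-p\,\partial_\nu U)\Bigr|=c\,\Bigl|\sum a_yp'(y)\Bigr|.
\]
Any polynomial $p'$ occurs here, since we may take $p=\sum_j(-1)^jx_d^{2j+1}\Delta^jp'/(2j+1)!$. Choose the Lagrange polynomial of a point with $|a_y|=1$. It has degree at most $Cn$, and $p$ has $C^1$ norm at most $m^{Cn}$ on the sphere. Thus $U$ has $C^1$ norm at least $m^{-Cn}$ there. By Lemma~\ref{LEM:Smallness}(ii), $|\sum a_y|x-y|^{-d}|\ge m^{-Cn}$ somewhere in any fixed real ball about the midpoint. This estimate is homogeneous in the coefficients, so we can apply it to each variable in~\eqref{EQ:Gamma}. The error term is negligible because $n\log m=o(\Lambda)$.

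\emph{Step 4: removing $\Psi_1$ and $\Psi_2$.} Let $x$ move on the torus
\[
w=\tfrac12e^{i\theta},\qquad\wt w=1-\tfrac12e^{i\theta'},
\]
starting from the midpoint at $\theta=\theta'=0$. Write $s_1,s_2$ for the $w$- and $\wt w$-components of $s$, and suppose $|s_1|,|s_2|\le1/4$. Then $\Psi_2(x,x+s)$ is holomorphic in $w$ on $|w|\le1/2$, and $\Psi_1(x,x+s)$ is holomorphic in $\wt w$ on $|\wt w-1|\le1/2$.

Let $\gamma$ be the supremum of $|\wh\Psi(x,x+s)|$ over $\theta,\theta'\in[-1,8]$, the transverse variables, and the values of $s$ allowed in the statement. We claim that $\gamma\ge e^{-Cm}$, and may assume $\gamma\le1$. Call a function \emph{controlled} on a set if it is bounded there by $m^C\gamma^{c/\log m}$. By Lemma~\ref{LEM:Smallness}(i), a holomorphic function bounded by $m^C$ that is $O(\gamma)$ for the allowed $s$ is controlled for $s$ of fixed size. It remains controlled under continuation along a fixed path. We show that $\wh\Gamma$ is controlled near the pair of midpoints.

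Suppose that $d$ is odd. Then $\Psi_2$ is $2\pi$-periodic in $\theta$, $\Psi_1$ is $2\pi$-periodic in $\theta'$, and both cross terms change sign under either shift. The mixed difference of $\wh\Psi$ under the two shifts is therefore $4\wh\Gamma(x,z)+4\wh\Gamma(z,x)$, with $z=x+s$. This sum is controlled near the pair of midpoints. Now keep $z$ fixed and continue $x$ once around $w=0$. The first term changes sign and the second does not. Hence $\wh\Gamma$ is controlled.

Suppose that $d$ is even, so that all functions are single-valued. For $|\omega|,|\wt\omega-1|>1/2$, integrate over the torus:
\[
\cC(\omega,\wt\omega,s):=\frac1{(2\pi i)^2}\oint\!\!\oint\frac{\wh\Psi(x,x+s)}{(\omega-w)(\wt\omega-\wt w)}\,dw\,d\wt w.
\]
The terms $\Psi_1$ and $\Psi_2$ drop out. Thus $\cC=\cC_1+\cC_2$, the transforms of $\wh\Gamma(x,x+s)$ and $\wh\Gamma(x+s,x)$, and $\cC$ is controlled. Shrinking the contours extends $\cC_1$ to $|\omega|,|\wt\omega+s_2-1|>b$ and $\cC_2$ to $|\omega+s_1|,|\wt\omega-1|>b$. For $s_1$ near $1/5$, continue $\cC$ to the circle $|\omega|=1/10$. The function $\cC_2$ is holomorphic inside this circle, while $\cC_1$ is holomorphic outside and vanishes at infinity. A Cauchy integral separates them, so $\cC_1$ is controlled.

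By continuation, $\cC_1$ is controlled for $|\omega|=|\wt\omega+s_2-1|=2b$ and $|s_1|,|s_2|\le1/5$. Write $x=(w,\wt v-s_2)$ and $z=(w+s_1,\wt v)$. It follows that
\[
\oint_{|w|=2b}\oint_{|\wt v-1|=2b}q(w,\wt v)\,\wh\Gamma(x,z)\,dw\,d\wt v
\]
is controlled for every $q$ that is holomorphic and bounded by $C$ on this closed bidisc. Take
\[
q=\bigl[(w_0-w)(\wt v_0-\wt v)(w+s_1-v_0)(\wt v-s_2-\wt w_0)\bigr]^{-1},
\]
with $w_0,\wt v_0$ near $1/2$, $v_0$ near $0$ and $\wt w_0$ near $1$. Integrate also over $|s_1|=|s_2|=1/5$. The interior Cauchy formula in $s_1,s_2$ and the exterior one in $w,\wt v$ return a fixed nonzero multiple of $\wh\Gamma((w_0,\wt w_0),(v_0,\wt v_0))$. So $\wh\Gamma$ is controlled on a fixed open set, and hence near the pair of midpoints.

In both cases, Step 3 gives $m^{-Cn}\le m^C\gamma^{c/\log m}$. Thus $\gamma\ge e^{-Cn\log^2m}\ge e^{-Cm}$.

If the clouds are single points, we define $\gamma$ with $s=0$ only. For $x^\perp=0$, the cross terms then add up to $\pm2[w(1-w)\wt w(1-\wt w)]^{-d/2}+o(1)$. The mixed difference (for odd $d$) or the Cauchy transform (for even $d$) of this fixed function is not zero. Hence $\gamma\ge c$.

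\emph{Step 5: returning to real points.} Undoing the normalization, we have $|\Psi(x,x+s)|\ge e^{-C\Lambda}$ for some $x$ on the torus and some allowed $s$. For this $s$, the function $x\mapsto\Psi(x,x+s)$ continues from the midpoint along the torus and is bounded by $m^C$ on a fixed neighborhood of it. Lemma~\ref{LEM:Smallness}(i), applied to a fixed real ball about the midpoint, completes the proof.
\end{proof}

\subsection{Two layers of clusters}

\begin{proof}[Proof of Proposition~\ref{PROP:Independence}]
\emph{The arrangement.} Given a point $y_*$, lengths $r,\rho$ and integers $q_1,q_2,n$, we use the centers
\[
y_{ij}=y_*+r\Bigl(\frac i{q_1}+\frac j{q_1q_2}\Bigr),\qquad z_{ij}=y_{ij}+\rho\Bigl(\mathbf 1+\frac j{q_2}\Bigr),
\]
where $i\in\{0,\dots,q_1-1\}^{d-1}$, $j\in\{0,\dots,q_2-1\}^{d-1}$ and $\mathbf 1=(1,\dots,1)$. The clouds are $y_{ij}+m^{-2}\{0,\dots,n-1\}^{d-1}$ and $z_{ij}+m^{-2}\{0,\dots,2n-2\}^{d-1}$. The points $y_{ij}$ are $r/(q_1q_2)$-separated.

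Let $r'\ge2\rho$, and let $f(y,s)=\psi(y,y+s)$ be holomorphic and bounded by $m^C$ on $(y_*+10r\bbD)\times10r'\bbD$. Let $\mu$ be the largest value, over all clusters, of the quantity in Lemma~\ref{LEM:Transfer}. Fix $s=\rho(\mathbf 1+j/q_2)+m^{-2}j'$ with $j'\in\{0,\dots,n-1\}^{d-1}$. Then $|f(y,s)|\le\mu$ on the union of the first clouds with index $j$, which is a product set. Applying Lemma~\ref{LEM:Interp} first in $y$ and then in $s$ gives
\begin{equation}\label{EQ:Sampling}
\sup_{(y_*+r\bbD)\times r'\bbD}|f|\le(Cr'/\rho)^{Cq_2n}m^{Cn}\bigl(C^{q_1n}\mu+2^{-q_1n}\bigr)+m^C2^{-q_2n}.
\end{equation}

\emph{The initial bound.} Let $v_p$ be the field of $Z$ for $p\in\cP_m$ with $\|p\|_4=1$. On $\{2<|x|<3\}$, the energy norm of $p$ is at least $\|p\|_3/2$, and that of $v_p-p$ is at most $\|p\|_3/4$. Moreover, $\|p\|_3\ge e^{-Cm}$. Lemma~\ref{LEM:Smallness}(ii), applied to the odd extension of $v_p$ on $\{3/2<|x|<7/2\}$, gives $\sup|v_p'|\ge e^{-Cm}$ on any fixed small disc about $2e_1$. We use this in each variable of the kernel $\psi$ of $Z$. For a small constant $r_0$, the kernel $\psi$ then meets the hypotheses of~\eqref{EQ:Sampling} with $y_*=2e_1$ and $r=r'=r_0$, and the left side is at least $e^{-Cm}$.

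\emph{The first layer.} Take $n=\lceil m/\log^2m\rceil$ and $\rho=\rho_1:=(\log m)^{-6}$. Choose $q_2=\lceil C_1m/n\rceil$, with $C_1$ so large that the last term of~\eqref{EQ:Sampling} is negligible. The prefactor is then at most $e^{C\Lambda}$. Choose $q_1=\lceil C_2\Lambda/n\rceil$, with $C_2$ so large that the contribution of $2^{-q_1n}$ is also negligible. We get $\mu\ge e^{-C\Lambda}$. The clusters are isolated, since $q_1q_2=o(\log^5m)$. Add the bumps of Lemma~\ref{LEM:Transfer}. The new kernel $\Psi$ satisfies $|\Psi(x,x+s)|\ge e^{-C\Lambda}$ for some $|s|\le m^{-4}$ and some $x$ within $c_0\rho_1$ of one of the midpoints.

\emph{The second layer.} Include the first layer in $Z$, so that $\Psi$ takes the role of $\psi$. At every midpoint $y_*$ of the first layer, place an arrangement with $r=c_0\rho_1$, $n=1$, $\rho=m^{-4}$ and $r'=2\rho$. For small $c_0$, the holomorphy required in~\eqref{EQ:Sampling} holds. For at least one $y_*$, the left side is at least $e^{-C\Lambda}$. Choosing first $q_2$ and then $q_1$ as large multiples of $\Lambda$ gives $\mu\ge e^{-C\Lambda}$. The new clusters are $m^{-3}$-separated, and hence isolated. The last assertion of Lemma~\ref{LEM:Transfer} now gives~\eqref{EQ:Independence}, with $\Sigma$ the union of the discs of radius $c_0m^{-4}$ about the midpoints of the second layer.

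Let $V^0$ be the sum of all the bumps. Their supports are disjoint, and each has $C^k$ norm at most $C\varrho^{d+1}\le e^{-\Lambda}$. None of the choices depends on $Z$, $S$ or $R$.
\end{proof}

\section{Realization of symmetric matrices by convex domains}
\label{SEC:Realization}

\subsection{One correction step}

Proposition~\ref{PROP:Independence} lets a boundary perturbation in a shell hide the difference between two scatterers inside it.

\begin{proposition}\label{PROP:Step}
There is a constant $A\ge2$ such that the following holds for large $m$, with $R=(\log m)^{3A+1}$. Let $Z$ and $\wt Z$ be scatterers of radius $1$ and norm at most $1/8$, with $\|Z-\wt Z\|_1\le e^{-A\Lambda(m)}$. Then there is a smooth field $V$, supported in $\{3/2<|x|<3\}$ with $\|V\|_{C^k}\le2e^{-\Lambda(m)}$, such that
\[
\bigl\|\cR_R(Z+Q[V^0])-\cR_R(\wt Z+Q[V])\bigr\|_R\le e^{-A\Lambda(2m)}.
\]
Both responses have norm at most $1/8$.
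\end{proposition}
\begin{proof}
Let $u_\alpha$ be the fields of $Z+Q[V^0]$, and put $F_S=\sum S_{\alpha\beta}u'_\alpha u'_\beta$. Choose a cutoff $\chi\ge0$ that equals one within $m^{-C}$ of $\Sigma$, vanishes within $m^{-C}$ of the projection of $\operatorname{supp}V^0$, is supported within $1/3$ of $2e_1$, and has $C^k$ norm at most $m^C$. Write $|S|$ for the Frobenius norm. On the support of $\chi$ we have $\|F_S\|_{C^k}\le m^C|S|$, so~\eqref{EQ:Independence} implies $\int\chi F_S^2\ge e^{-C\Lambda}|S|^2$. The map $S\mapsto(\int\chi F_Su'_\alpha u'_\beta)_{\alpha\beta}$ is therefore invertible on symmetric matrices. This gives a linear map $X\mapsto h_X$, with values of the form $\chi F_S$, such that
\[
\int h_X\,u'_\alpha u'_\beta=X_{\alpha\beta},\qquad\|h_X\|_{C^k}\le e^{C_1\Lambda}|X|.
\]
Set $V=V^0+h_X(y)\zeta(x_d)e_d$, where $\zeta\in C_c^\infty(-1/2,1/2)$ and $\zeta(0)=1$. Let $\Theta(X)$ be the matrix of $\cR_R(\wt Z+Q[V])-\cR_R(Z+Q[V^0])$ on $\cP_m$. By Lemma~\ref{LEM:Response}(ii) and~\eqref{EQ:Hadamard},
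\[
|\Theta(X)-X|\le m^C\bigl(\|Z-\wt Z\|_1+e^{2C_1\Lambda}|X|^2\bigr).
\]
Take $A=2C_1+3$. The continuous map $X\mapsto X-\Theta(X)$ preserves the ball $|X|\le e^{-(2C_1+2)\Lambda}$. Brouwer's theorem gives $X$ in this ball with $\Theta(X)=0$, and the bound on $V$ follows.

The two responses now agree on $\cP_m\times\cP_m$. By Lemma~\ref{LEM:Response}(i) and~\eqref{EQ:Decay}, their difference has norm at most $C(4/R)^m\le e^{-3A\Lambda(m)}\le e^{-A\Lambda(2m)}$. The same estimates bound each response by $(4/R)^2\le1/8$.
\end{proof}

\subsection{Iteration over scales}

Let $\cQ_n\subset L^2(W)$ be the space of harmonic polynomials of degree at most $n$, so that $\dim\cQ_n\asymp n^{d-1}$. We first check that these sources can be detected near a boundary point.

\begin{lemma}\label{LEM:Visible}
Let $\Omega\in\cD$, let $x_0\in\partial\Omega$ with $|x_0|=1$, and let $n\ge1$ and $r\le1/16$. For $f\in\cQ_n$, the solution of~\eqref{EQ:Poisson} satisfies $\|u\|_{L^2(\Omega\cap B(x_0,r))}\ge r^{Cn}\|f\|_{L^2(W)}$.
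\end{lemma}
\begin{proof}
Let $\|f\|_{L^2(W)}=1$. Green's formula against the polynomial $f$ gives $1=\int_{\partial B_{5/8}}(u\,\partial_\nu f-f\partial_\nu u)$. Thus $u$ has $C^1$ norm at least $C^{-n}$ on this sphere. The convex hull of $x_0$ and $B_{3/4}$ lies in $\overline\Omega$, so Lemma~\ref{LEM:Smallness}(ii) gives $\|u\|_{L^2(\Omega\cap B(x_0,1/8))}\ge C^{-n}$. Now apply Lemma~\ref{LEM:Smallness}(iii) with the radii $r$, $1/8$ and $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Realization}]
\emph{Passing to the ball.} Fix a M\"obius map $\kappa$ of $\bbR^d_+$ onto $B_1$. After a dilation, its pole and $\kappa^{-1}(\overline W)$ lie outside $\overline{B_2}$. For a smooth field $V$ supported in $B_1$, put $\Omega_V=\kappa((\id+V)(\bbR^d_+))$. This domain belongs to $\cD$ if $\|V\|_{C^k}\le c\eta$.

The Kelvin transform associated with $\kappa$ preserves the Dirichlet integral. Combined with pullback by $\id+V$, it identifies $H_0^1(\Omega_V)$ with $\cH=\dot H_0^1(\bbR^d_+)$, equipped with the form $\langle\cdot,\cdot\rangle_{\cH}+Q[V]$. The functional $u\mapsto\int_Wfu$ becomes $\langle\iota f,\cdot\rangle_{\cH}$, where $\iota:L^2(W)\to\cH$ is bounded and independent of $V$. Identifying forms with operators on $\cH$, we obtain
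\[
T_{\Omega_V}=T[Q[V]],\qquad\text{where }T[Z]:=\iota^*(I+Z)^{-1}\iota.
\]
The source functional depends only on values outside $B_1^+$. As in Lemma~\ref{LEM:Response}, it follows that
\begin{equation}\label{EQ:Window}
T[Z]=T[\cR_1Z],\qquad\|T[Z]-T[\wt Z]\|\le C\|\cR_1Z-\cR_1\wt Z\|_1
\end{equation}
for scatterers of radius $1$ and norm at most $1/8$.

\emph{The scales.} Let $m$ be the largest integer with $A\Lambda(m)\le L/4$. Let $J$ be the least integer with $2^J\Lambda(m)\ge M$, so that $J\le C\log(M/L)$. For $1\le j\le J$, put $m_j=2^{j-1}m\le M$, and define radii by
\[
r_{J+1}=1,\qquad r_{j+1}/r_j=(\log m_j)^{3A+1}.
\]
Then $\log(1/r_1)\le C\lambda$. Let $V_j^0$ be the field of Proposition~\ref{PROP:Independence} for the degree $m_j$, rescaled by $V\mapsto r_jV(\cdot/r_j)$. These fields have disjoint supports in $B_1$. After the same rescaling, the fields of Proposition~\ref{PROP:Step} do too. All have $C^k$ norm at most $2r_1^{-k}e^{-\Lambda(m)}\le c\eta$, because $\lambda\le cL$ and $L$ is large. Set $V_*=\sum_jV_j^0$ and $\Omega_*=\Omega_{V_*}$.

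\emph{Imitating an arbitrary scatterer.} Let $Z_1$ be any scatterer of radius $r_1$ with norm at most $e^{-L/4}$, and let $\wt Z_1=0$. Applying Proposition~\ref{PROP:Step} at the successive scales $r_j$ gives fields $V_j$ such that
\[
Z_{j+1}:=\cR_{r_{j+1}}(Z_j+Q[V_j^0]),\qquad\wt Z_{j+1}:=\cR_{r_{j+1}}(\wt Z_j+Q[V_j])
\]
differ in norm by at most $e^{-A\Lambda(2^jm)}$. Put $V=\sum_jV_j$. By Lemma~\ref{LEM:Response}(iii), $Z_{J+1}=\cR_1(Z_1+Q[V_*])$ and $\wt Z_{J+1}=\cR_1Q[V]$. Hence $\Omega_V\in\cD$ and, by~\eqref{EQ:Window},
\begin{equation}\label{EQ:Imitate}
\bigl\|T_{\Omega_V}-T[Q[V_*]+Z_1]\bigr\|\le Ce^{-2M}\le e^{-M}.
\end{equation}

\emph{Choosing the scatterer.} Let $G=(I+Q[V_*])^{-1}$ and $n=\lfloor c_1L/\lambda\rfloor\ge1$. Let $\cV\subset\cH_{r_1}$ consist of the restrictions of $G\iota f$ for $f\in\cQ_n$. Let $\Pi:\cH\to\cV$ be restriction followed by orthogonal projection, and put $U=\Pi G\iota$.

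The field $V_*$ vanishes in $B_{r_1}$, so $\kappa(B_{r_1}^+)$ contains $\Omega_*\cap B(\kappa(0),cr_1)$. Lemma~\ref{LEM:Visible} and Poincar\'e's inequality give
\[
\|Uf\|\ge r_1^{Cn}\|f\|\ge e^{-L/4}\|f\|,\qquad f\in\cQ_n,
\]
if $c_1$ is small. Thus $\cE:=\operatorname{ran}U^*$ has dimension $\dim\cQ_n\ge c(L/\lambda)^{d-1}$, and the pseudoinverse $U^\dagger$ has norm at most $e^{L/4}$.

Given $Y$ as in the theorem, put $Y_1=(U^\dagger)^*YU^\dagger$. Then $U^*Y_1U=Y$ and $\|Y_1\|\le e^{-L/2}$. Define
\[
Z_1=-\Pi^*Y_1(I+\Pi G\Pi^*Y_1)^{-1}\Pi.
\]
This is a symmetric scatterer of radius $r_1$ with norm at most $2e^{-L/2}$. The Woodbury identity gives $(I+Q[V_*]+Z_1)^{-1}=G+G\Pi^*Y_1\Pi G$. Therefore $T[Q[V_*]+Z_1]=T_{\Omega_*}+Y$, and~\eqref{EQ:Imitate} proves the theorem.
\end{proof}

\section{Learning strategies and their sample sizes}
\label{SEC:Upper}

\subsection{The upper bound in dimension three and higher}

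\begin{proof}[Proof of the upper bound in Theorem~\ref{THM:Main}]
For $x\in W$, the function $H_\Omega(x,\cdot)$ is harmonic and uniformly bounded on $B_{3/4}$. Hence, with $\ell=\lceil CL\rceil$,
\begin{equation}\label{EQ:Tail}
\|T_{H_\Omega}f\|\le(\eps/4)\|f\|\qquad\text{for }f\perp\cQ_\ell.
\end{equation}
Querying an orthonormal basis of $\cQ_\ell$ and using~\eqref{EQ:Split} gives error at most $\eps/4+\delta\sqrt{\dim\cQ_\ell}\le\eps$. This proves the bound when $M/L$ is at most a constant.

We may therefore assume that $M/L$ is large, depending on a constant $K$ fixed at the end. By decreasing $M$, we may also assume $M/L\le e^L$. In this proof, the constant $C$ in a factor $e^{CL}$ does not depend on $K$.

The learner queries a constant source $f_0$ and independent standard Gaussian elements $f_1,\dots,f_n$ of $\cQ_\ell$, all normalized before use. Fix in advance a countable subfamily of $\cD$ whose operators are dense. The learner returns $T_{\Omega'}$ for the first $\Omega'$ in this family that fits every response to within $2\delta$. Write $u_f$ and $\wt u_f$ for the solutions of~\eqref{EQ:Poisson} in the true domain $\Omega$ and in $\Omega'$.

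\emph{Step 1: continuation toward the boundary.} The function $u_{f_j}-\wt u_{f_j}$ is harmonic and bounded by $C\|f_j\|$ in the convex set $O=\Omega\cap\Omega'$. Its norm on $W$ is at most $3\delta\|f_j\|$. A point at distance at least $s$ from $\partial O$ is reached from $W$ by a chain of $O(\log(1/s))$ balls along a ray. So the difference there is at most $C\|f_j\|\exp(-cMs^{a})$, for a constant $a\ge1$. With $s=(M/L)^{-1/(2a)}\ge e^{-L/2}$, we get
\begin{equation}\label{EQ:Deep}
|u_{f_j}-\wt u_{f_j}|\le e^{-KL}\|f_j\|\qquad\text{on }\{x\in O:\dist(x,\partial O)\ge s\}.
\end{equation}
By Hopf's lemma and barriers, $u_{f_0}$ and $\wt u_{f_0}$ are comparable to the distances to $\partial\Omega$ and $\partial\Omega'$. Apply~\eqref{EQ:Deep} at $(1-2s)x$ for $x\in\partial O$. It shows that the two boundaries are within $Cs$ of each other along every ray. Take $t=C_1s$ with $C_1$ large. Then~\eqref{EQ:Deep} holds on $\Omega_t:=\{x\in\Omega:\dist(x,\partial\Omega)\ge t/2\}$. Let $(x_i)_{i\ge1}$ be a maximal $t$-separated subset of $\partial\Omega$. It has at most $Ct^{1-d}$ points and does not depend on the sources.

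\emph{Step 2: the samples span all solutions locally.} Let $R_i:\cQ_\ell\to L^2(\Omega\cap B(x_i,12t))$ send $f$ to $u_f$. After flattening $\partial\Omega$ near $x_i$ and reflecting oddly, $R_i$ factors through at least $c\log(1/t)$ restriction operators of Theorem~\ref{THM:Widths}. For $n\ge C$, the product of the first $n$ singular values of each is at most $\exp(-cn^{1+1/(d-1)})$. These products are submultiplicative, so
\[
\sigma_{n+1}(R_i)\le Ct^{\,cn^{1/(d-1)}}.
\]
Thus $\sigma_{n+1}(R_i)\le e^{-KL}$ for some $n\le C(1+KL/\log(M/L))^{d-1}$. We may take $n\le\dim\cQ_\ell$.

Let $P_i$ be the projection onto the first $n$ right singular vectors of $R_i$. The vectors $P_if_1,\dots,P_if_n$ form an $n\times n$ Gaussian matrix. Its least singular value is below $\xi/\sqrt n$ with probability at most $C\xi$~\cite{Edelman}. Take $\xi=ct^{d-1}$ and a union bound over $i$. With probability at least $2/3$, all these matrices have inverses of norm at most $e^{CL}$, and all $\|f_j\|\le e^L$. We work on this event.

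Given a unit vector $f\in\cQ_\ell$, choose $F_i=\sum_jc_{ij}f_j$ with $P_iF_i=P_if$. Then $|c_{ij}|\le e^{CL}$ and $\|R_i(f-F_i)\|\le e^{(C-K)L}$. Put $v_i=\wt u_{F_i}$. By~\eqref{EQ:Deep},
\begin{equation}\label{EQ:Local}
\|v_i-u_f\|_{L^2(\Omega_t\cap B(x_i,12t))}\le e^{(C-K)L},\qquad\|v_i\|_{L^2(\Omega')}\le e^{CL}.
\end{equation}

\emph{Step 3: gluing.} Suppose that $|x_i-x_{i'}|\le8t$, and put $z_i=(1-2t)x_i$. The ball $B(z_i,t/2)$ lies in $\Omega_t\cap B(x_i,12t)\cap B(x_{i'},12t)$, so~\eqref{EQ:Local} bounds $v_i-v_{i'}$ there. This difference is harmonic in $\Omega'\cap B(z_i,16t)$ and vanishes on $\partial\Omega'$. Lemma~\ref{LEM:Smallness}(iii), with radii $t/2$, $8t$ and $16t$, and Caccioppoli's inequality give
\[
\|v_i-v_{i'}\|_{H^1(\Omega'\cap B(x_i,4t))}\le e^{(C-K/5)L}.
\]
Put $v_0=u_f$. By interior estimates, the same bound holds for $v_i-v_0$ on the part of $\Omega\cap B(x_i,4t)$ at distance at least $t$ from $\partial\Omega$.

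Take a partition of unity $(\chi_i)_{i\ge0}$ on $\overline{\Omega'}$, with first and second derivatives bounded by $Ct^{-2}$. We let $\chi_0$ be supported in $\{x\in\Omega:\dist(x,\partial\Omega)\ge t\}$ and $\chi_i$ in $B(x_i,4t)$. Then $v=\sum\chi_iv_i$ lies in $H_0^1(\Omega')$, equals $u_f$ on $W$, and satisfies
\[
-\Delta v-f=-\sum_i\bigl(2\nabla\chi_i\cdot\nabla v_i+v_i\Delta\chi_i\bigr).
\]
Since $\sum\chi_i=1$, we may locally subtract any one of the $v_i$ from all the others on the right. The right side therefore has $L^2$ norm at most $e^{(C-K/5)L}$. For large $K$, this gives $\|(T_\Omega-T_{\Omega'})f\|\le\eps/2$. Together with~\eqref{EQ:Tail}, we conclude that $\|T_\Omega-T_{\Omega'}\|\le\eps$.
\end{proof}

\subsection{The planar case}

For comparison, we record a stable form of the classical description of the Green's function by the Riemann map.

\begin{proposition}\label{PROP:Plane}
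There is an absolute constant $a$ such that, for small $\eps$, one pair with noise $\delta\le\eps^a$ suffices to learn $T_\Omega$ to accuracy $\eps$ over all simply connected planar domains with $B_{3/4}\subset\Omega\subset B_2$.
\end{proposition}
\begin{proof}
Let $\phi:\Omega\to B_1$ be the Riemann map with $\phi(0)=0$ and $\phi'(0)>0$. Then
\[
H_\Omega(z,w)=\frac1{2\pi}\log\Bigl|\frac{\phi(z)-\phi(w)}{(z-w)(1-\phi(z)\overline{\phi(w)})}\Bigr|.
\]
By the mean value property, a constant source reveals $H_\Omega(z,0)=\frac1{2\pi}\log|\phi(z)/z|$ on $W$ to within $C\delta$. This harmonic function is uniformly bounded on $B_{3/4}$. By Lemma~\ref{LEM:Smallness}(ii) and harmonic conjugation, the Riemann maps of two domains that fit the data differ by at most $C\delta^c$ on $B_{5/8}$.

Since $\phi'(0)\ge1/2$, the maps $\phi$ form a normal family on $B_{3/4}$ with univalent limits. Their difference quotients, and the quantities $1-|\phi|$, are thus bounded away from zero on $\overline W$. Hence the two correctors differ by at most $C\delta^c$ on $W\times W$.
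\end{proof}

\section{Conclusion}
\label{SEC:Concl}

We studied how many interior source-solution pairs are needed to learn the Dirichlet Green's function of the Laplacian on an unknown smooth convex domain near the ball. For $d\ge3$, the bounds~\eqref{EQ:Main} determine this number up to a factor $C(\log\log M)^{d-1}$, for every noise level $0<\delta\le\eps^2$. The reason is that correctors fill a large ball of symmetric matrices to very high precision. At polynomial noise levels, the kernel decomposition~\eqref{EQ:Split} therefore captures nearly all the structure that can reduce the worst-case sample size. Simply connected planar domains behave differently because of the Riemann map.

Three questions remain. First, the factor $\log\log M$ comes only from the constant $e^{-Cm\log\log m}$ in Proposition~\ref{PROP:Independence}; we do not know whether it can be removed. Second, the hard domains depend on $\eps$ and $\delta$ and have very fine features, so the lower bound says nothing about classes with a uniform radius of analyticity. Third, for large $M/L$ our learner searches over domains, and it would be useful to reach the same sample size with an efficient algorithm.

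\end{document}
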